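# Secure Degrees of Freedom of $K$-User Gaussian Interference Channels with Imperfect Eavesdropper Channel Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie and Ulukus showed that the $K$-user Gaussian interference channel has $\frac{K(K-1)}{2K-1}$ sum secure degrees of freedom (d.o.f.), for almost all gains, against a single-antenna eavesdropper whose channel is known exactly. We extend this theorem to every precision of eavesdropper channel knowledge and to $M<K$ eavesdropper antennas. The legitimate gains are constant and known. The gains of eavesdropper antenna $k$ are known up to an error of order $P^{-\alpha_k/2}$, where $P$ is the power. The normalized error is i.i.d. in time, with bounded support and bounded density. For almost all nominal gains, the sum secure d.o.f. is exactly
$$\int_0^1\frac{K(K-M)}{2K-|\{k:\alpha_k>z\}|}\,dz .$$
The value is the same if the messages must also be hidden from the unintended receivers, and under strong secrecy. The converse, which covers all codes, measures signal levels from the eavesdropper's own estimate of the codewords. The achievability superposes layers of aligned cooperative jamming.

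## 1 Introduction

Information-theoretic secrecy over noisy channels goes back to Wyner [1] and to Csiszár and Körner [2]. Secrecy capacities of Gaussian interference networks are unknown in general, so much of the literature concerns their secure d.o.f. For the $K$-user interference channel, Koyluoglu, El Gamal, Lai and Poor [3] obtained lower bounds by combining interference alignment with wiretap coding.

Xie and Ulukus [4] found the exact sum secure d.o.f., $\frac{K(K-1)}{2K-1}$, in three models: with an external eavesdropper (IC-EE), with confidential messages (IC-CM), and with both (IC-CM-EE). They later determined the whole region [5]. In both papers the eavesdropper has one antenna, and the transmitters know its gains exactly.

Mukherjee, Xie and Ulukus [6] treated the opposite extreme. If the gains of the single eavesdropper antenna are unknown, the sum secure d.o.f. is $\frac{K-1}{2}$. Unknown multi-antenna eavesdroppers were studied in [7] for helper and multiple access networks. We know of no published exact result for the $K$-user interference channel between the two extremes, or against several antennas with unknown gains.

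This paper settles these cases for the standard bounded-density model of partial channel knowledge [8]. It has three main components.

1. **The result.** One formula covers every $M<K$ and every list of precisions. For $M=1$, its endpoints are the values in [4] and [6]. It shows that the value in [4] survives if and only if the precision exponent is at least one.

2. **The converse.** The converse in [6] compares the entropy at one unknown antenna with the entropy at one receiver. This does not suffice here. Several unknown antennas need not collect several times as much entropy, and the level at which a small channel error matters depends on the code. We let the eavesdropper draw a codeword tuple from its posterior distribution, and we count levels downward from the error of this guess. We then prove level-by-level versions of the *secrecy penalty* and *role of a helper* bounds of [4]. Our slab estimate is an entropy form of the aligned image sets argument of Davoodi and Jafar [8]. Conditionally independent copies are a familiar device in entropy inequalities, for example in [9].

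3. **The achievability.** We divide the power range into layers, in each of which an antenna is effectively known or unknown. Such a division is common under imperfect channel knowledge; see [10]. Each layer must align the jamming at the known antennas, as in [4], and spread it over the unknown ones, as in the blind jamming of [6]. We give a design that does both, using real interference alignment [11].

## 2 System Model, Definitions and the Result

Let $1\le M<K$. At time $t$, the real channel outputs are
$$Y_j(t)=\sum_{i=1}^K h_{ij}X_i(t)+N_j(t),\qquad j=1,\dots,K,$$
$$Z_k(t)=G_k(t)\cdot X(t)+N'_k(t),\qquad G_k(t)=g_k+P^{-\alpha_k/2}\Delta_k(t),\qquad k=1,\dots,M.$$
Here $X(t)\in\mathbb R^K$ is the input vector, and the noises are independent standard Gaussians. The *nominal gains* $h_{ij}\in\mathbb R$ and $g_k=(g_{k1},\dots,g_{kK})$ are constant and known to all. We order the precisions as $\infty\ge\alpha_1\ge\dots\ge\alpha_M\ge0$, where $\alpha_k=\infty$ means no error.

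The $M\times K$ matrices $\Delta(t)$, with rows $\Delta_k(t)$, are i.i.d. in time. Their law does not depend on $P$, and it has bounded support and a bounded joint density. They are independent of the messages, inputs and noises, and only the eavesdropper observes them.

Boldface denotes sequences of length $n$, and $W=(W_1,\dots,W_K)$. Logarithms are in base two. The messages $W_i$ are independent and uniform, with rates $R_i$. Transmitter $i$ maps $W_i$ to $\mathbf X_i$ using private randomness, with average power at most $P$. Receiver $i$ must decode $W_i$ with vanishing error probability. The secrecy requirements are as follows.

1. In IC-EE, $I(W;\mathbf Z,\boldsymbol\Delta)=o(n)$.
2. In IC-CM-EE, also $I(W_{-j};\mathbf Y_j)=o(n)$ for every $j$, where $W_{-j}=(W_i)_{i\ne j}$.

*Strong secrecy* replaces $o(n)$ by $o(1)$. The sum secure d.o.f. $D_{s,\Sigma}$ is the limit, as $P\to\infty$, of the sum secrecy capacity divided by $\frac12\log P$.

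**Theorem 1.** *Fix $1\le M<K$, the precisions, and the law of $\Delta$. Let $\nu(z)=|\{k:\alpha_k>z\}|$. For almost all nominal gains, both IC-EE and IC-CM-EE have*
$$D_{s,\Sigma}=\int_0^1\frac{K(K-M)}{2K-\nu(z)}\,dz, \tag{1}$$
*and this value is achievable with strong secrecy. The upper bound holds whenever the cross gains $h_{ij}$, $i\ne j$, are nonzero and all square submatrices of $(g_{ki})$ are nonsingular.*

If all antennas have the same precision $\alpha$, then (1) reads
$$D_{s,\Sigma}=\frac{K-M}{2}+\min(\alpha,1)\,\frac{M(K-M)}{2(2K-M)}.$$
The case $M=1$, $\alpha=\infty$ is the theorem of [4] for its two models with an eavesdropper. Its third model, IC-CM, involves no eavesdropper channel and is unaffected.

## 3 Preliminaries

### 3.1 Layers

Let $B$ be the largest power of two not exceeding $\sqrt P$. Let $0=z_0<\dots<z_L=1$ consist of $0$, $1$ and the precisions lying in $(0,1)$. Layer $\ell$ has width $w_\ell=z_\ell-z_{\ell-1}$.

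In layer $\ell$, the $\nu_\ell$ antennas with $\alpha_k\ge z_\ell$ are called *known*. The other $b_\ell=M-\nu_\ell$ antennas have $\alpha_k\le z_{\ell-1}$ and are called *unknown*. The right side of (1) equals
$$(K-M)\sum_{\ell=1}^L\kappa_\ell w_\ell,\qquad \kappa_\ell=\frac{K}{2K-\nu_\ell}, \tag{2}$$
and $\kappa_1\ge\dots\ge\kappa_L$.

Throughout, $P$ is large and $\|\cdot\|$ is the maximum norm. The letter $c$ denotes positive constants, independent of $n$ and $P$, that may change from line to line.

### 3.2 Real Interference Alignment

Kleinbock and Margulis [12] proved the following. If $1,f_1,\dots,f_r$ are linearly independent real analytic functions on a domain, then for almost every $\xi$ and every $\epsilon>0$, only finitely many $q\in\mathbb Z^r$ satisfy $\operatorname{dist}(q\cdot f(\xi),\mathbb Z)\le\|q\|^{-r-\epsilon}$. Apply this to ratios of monomials, and recall that almost every $\xi$ has algebraically independent coordinates. This gives the minimum distance bound behind [11].

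**Lemma 1.** *For almost every real vector $\xi$ and every finite set $T$ of monomials, there is $c>0$ such that*
$$\Big|\sum_{\tau\in T}q_\tau\,\tau(\xi)\Big|\ge c\,\|q\|^{-|T|}\qquad\text{for all nonzero }q\in\mathbb Z^T.$$

## 4 Converse for IC-EE

A converse for IC-EE also applies to IC-CM-EE. Fix a sequence of reliable and secure codes. We write $x\lesssim y$ if $x\le y+cn\log\log P+o(n)$, where $o(n)$ refers to $n\to\infty$ at fixed $P$.

We use the bound $H(U)\le\log(1+\mathbb E|U|)+c$ for integer-valued $U$. By concavity, it also bounds the entropy per symbol of a sequence in terms of the time average of $\mathbb E|U(t)|$.

### 4.1 Discretization and the Eavesdropper's Guess

Put $\bar X_i=\lfloor X_i\rfloor$, $\bar Y_j=\sum_ih_{ij}\bar X_i$ and $\bar Z_k=\lfloor G_k\cdot\bar X\rfloor$. The differences $Y_j-\lfloor\bar Y_j\rfloor$ and $\bar Z_k-\lfloor Z_k\rfloor$ have bounded second moments. Fano's inequality and secrecy therefore give
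$$nR_j\lesssim I(W_j;\lfloor\bar{\mathbf Y}_j\rfloor)+h(\mathbf Y_j-\lfloor\bar{\mathbf Y}_j\rfloor)-h(\mathbf N_j)\lesssim I(W_j;\lfloor\bar{\mathbf Y}_j\rfloor), \tag{3}$$
$$I(W;\bar{\mathbf Z},\boldsymbol\Delta)\le I(W;\mathbf Z,\boldsymbol\Delta)+H(\bar{\mathbf Z}-\lfloor\mathbf Z\rfloor)\lesssim0 .$$
We drop the bars for the rest of this section.

Draw $\mathbf X'$ from the conditional law of $\mathbf X$ given $(\mathbf Z,\boldsymbol\Delta)$, conditionally independently of $(W,\mathbf X)$. Then $(\mathbf X',\mathbf Z,\boldsymbol\Delta)$ has the law of $(\mathbf X,\mathbf Z,\boldsymbol\Delta)$. With $E(t)=X(t)-X'(t)$, it follows that
$$\mathbf X'\text{ is independent of }\boldsymbol\Delta,\qquad |G_k(t)\cdot E(t)|<1\ \text{ for all }k,t. \tag{4}$$
By data processing,
$$I(W;\mathbf X',\boldsymbol\Delta)\lesssim0. \tag{5}$$

Let $S(t)$ be the least element of $\{1,2,4,\dots\}$ that is at least $\|E(t)\|$. By the power constraint, the time average of $\mathbb E S(t)$ is at most $cB$. Jensen's inequality and the entropy bound above, applied to $\log S(t)$, give
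$$H(\mathbf S)\lesssim0,\qquad \sum_t\mathbb E\log\max\{1,S(t)/B\}\lesssim0. \tag{6}$$

For $0\le\ell\le L$, define a resolution and the corresponding quantization of a real sequence $\mathbf A$:
$$r_\ell(t)=\max\{1,\,2^{-\lfloor z_\ell\log B\rfloor}S(t)\},\qquad [\mathbf A]_\ell=\big(\lfloor A(t)/r_\ell(t)\rfloor\big)_{t\le n}.$$
Thus $r_0=S$ and $r_L=\max\{1,S/B\}$. The resolutions are powers of two, so $[\mathbf A]_\ell$ and $\mathbf S$ determine $[\mathbf A]_{\ell-1}$. Finally, put
$$\omega_\ell=\sum_t\mathbb E\log\frac{r_{\ell-1}(t)}{r_\ell(t)}\le n(w_\ell\log B+1), \tag{7}$$
$$y_{i\ell}=H\big([\mathbf X_i]_\ell\,\big|\,[\mathbf X_i]_{\ell-1},\mathbf X'_i,\mathbf S\big).$$

### 4.2 The Secrecy Penalty in the Top Layers

Within a layer, a known antenna eliminates the entropy of one input, and an unknown antenna eliminates the full width $\omega_\ell$.

**Lemma 2.** *Let $0\le p\le L$, and let $A_\ell\subset\{1,\dots,K\}$ be any sets with $|A_\ell|=\nu_\ell$. Then*
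$$\sum_{j=1}^K I(W_j;[\mathbf X_j]_p,\mathbf X'_j,\mathbf S)\lesssim\sum_{\ell=1}^p\Big(\sum_{i\notin A_\ell}y_{i\ell}-b_\ell\omega_\ell\Big).$$

*Proof.* Let $\Omega=([\mathbf X]_p,\mathbf X',\mathbf S)$. The messages are independent, so the left side is at most $I(W;\Omega)$. By (5) and the independence in (4),
$$I(W;\Omega)\lesssim H([\mathbf X]_p,\mathbf S\mid\mathbf X',\boldsymbol\Delta)=H([\mathbf X]_p,\mathbf S\mid\mathbf X')-I(\boldsymbol\Delta;\Omega). \tag{8}$$

*Known antennas.* Given $(\mathbf X',\mathbf S)$, each entry of $[\mathbf X]_0$ has at most three possible values. For $\ell\ge1$ and $k\le\nu_\ell$, (4) gives
$$|g_k\cdot E(t)|\le1+cB^{-z_\ell}S(t)\le c\,r_\ell(t).$$
The matrix $(g_{ki})_{k\le\nu_\ell,\,i\in A_\ell}$ is invertible. Hence $\mathbf X'$, $\mathbf S$ and $([\mathbf X_i]_\ell)_{i\notin A_\ell}$ determine each remaining $X_i(t)$ to within $c\,r_\ell(t)$. This leaves boundedly many values for its quantization. By the chain rule and (6),
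$$H([\mathbf X]_p,\mathbf S\mid\mathbf X')\lesssim\sum_{\ell=1}^pH([\mathbf X]_\ell\mid[\mathbf X]_{\ell-1},\mathbf X',\mathbf S)\lesssim\sum_{\ell=1}^p\sum_{i\notin A_\ell}y_{i\ell}. \tag{9}$$

*Unknown antennas.* Fix $t$ and omit it. The vector $\hat E=r_p\lfloor X/r_p\rfloor-X'$ is a function of $\Omega$, and $\|\hat E-E\|<r_p$. Thus $|G_k\cdot\hat E|\le c\,r_p$ by (4).

Suppose that $\alpha_k=z_m$ with $m<p$. We claim that, given $\Omega$, the row $\Delta_k$ lies in a set of volume at most $c\,r_p/r_m$.

If $S<4r_p$, then $r_p/r_m>1/4$, and the claim follows from bounded support. Otherwise $\|E\|>S/2$, so $\|\hat E\|>S/4$. Then $\Delta_k$ lies in a slab of width at most $c\,r_pB^{z_m}/S$. Its intersection with a fixed bounded set has volume at most
$$c\min\{1,r_pB^{z_m}/S\}\le c\,r_p/r_m .$$
This proves the claim.

The remaining rows are bounded. Multiplying the volumes over the rows and telescoping each ratio $r_p/r_m$, we obtain
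$$h(\Delta(t)\mid\Omega)\le c-\sum_{\ell=1}^pb_\ell\,\mathbb E\log\frac{r_{\ell-1}(t)}{r_\ell(t)}.$$
Independence in time and the density bound give $h(\boldsymbol\Delta)\ge-cn$. Therefore
$$I(\boldsymbol\Delta;\Omega)\ge\sum_{\ell=1}^pb_\ell\omega_\ell-cn.$$
Substituting this and (9) into (8) proves the lemma. ∎

### 4.3 The Role of a Helper in Each Layer

**Lemma 3.** *There are numbers $e_{j\ell}\ge0$ such that, for all $j$, $p$ and $\ell$,*
$$\sum_{\ell=1}^pe_{j\ell}\lesssim I(W_j;[\mathbf X_j]_p,\mathbf X'_j,\mathbf S), \tag{10}$$
$$nR_j\lesssim\sum_{\ell=1}^Le_{j\ell}, \tag{11}$$
$$e_{j\ell}+y_{i\ell}\lesssim\omega_\ell\qquad\text{for all } i\ne j. \tag{12}$$

*Proof.* Conditioning on $\mathbf X'$ can make the inputs strongly dependent, so we first decouple the guess. Given $(W,\mathbf X,\mathbf S)$, draw $\Gamma_1,\dots,\Gamma_K$ independently, where $\Gamma_i$ has the conditional law of $\mathbf X'_i$ given $(W_i,\mathbf X_i,\mathbf S)$.

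Put $\Theta_i=(W_i,\mathbf X_i,\Gamma_i)$. Then $(\Theta_i,\mathbf S)$ has the law of $(W_i,\mathbf X_i,\mathbf X'_i,\mathbf S)$. Since the transmitters are independent,
$$I(\Theta_i;\Theta_{-i}\mid\mathbf S)=I(W_i,\mathbf X_i;W_{-i},\mathbf X_{-i}\mid\mathbf S)\le H(\mathbf S)\lesssim0. \tag{13}$$
With $\Gamma=(\Gamma_1,\dots,\Gamma_K)$, define
$$I_{jp}=I(W_j;[\mathbf Y_j]_p,\Gamma,\mathbf S),$$
$$e_{j\ell}=I_{j\ell}-I_{j,\ell-1}=I(W_j;[\mathbf Y_j]_\ell\mid[\mathbf Y_j]_{\ell-1},\Gamma,\mathbf S).$$

Given $[\mathbf X]_p$ and $\mathbf S$, each entry of $[\mathbf Y_j]_p$ has boundedly many values. Together with (13), this gives
$$I_{jp}\lesssim I(W_j;[\mathbf X]_p,\Gamma,\mathbf S)\lesssim I(W_j;[\mathbf X_j]_p,\Gamma_j,\mathbf S)=I(W_j;[\mathbf X_j]_p,\mathbf X'_j,\mathbf S).$$
This proves (10). For $p=0$, Lemma 2 now shows that $I_{j0}\lesssim0$. By (3) and (6),
$$nR_j\lesssim I_{jL}+\sum_t\mathbb E\log r_L(t)\lesssim I_{jL}-I_{j0},$$
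which is (11).

For (12), let $C=(\Theta_{-i},\Gamma_i,\mathbf S)$, which includes $W_j$ and $\Gamma$. A cell at resolution $r_{\ell-1}$ contains $r_{\ell-1}/r_\ell$ cells at resolution $r_\ell$. Since conditioning reduces entropy,
$$e_{j\ell}\le\omega_\ell-\big(H([\mathbf Y_j]_\ell\mid C)-H([\mathbf Y_j]_{\ell-1}\mid C)\big).$$
Given $C$, the sequence $\mathbf Y_j$ is a known translate of $h_{ij}\mathbf X_i$, and $h_{ij}\ne0$. At any common resolution, the quantizations of $\mathbf Y_j$ and $\mathbf X_i$ thus determine each other up to boundedly many choices per entry. The bracketed difference is therefore within $cn$ of
$$H([\mathbf X_i]_\ell\mid[\mathbf X_i]_{\ell-1},C)\ge y_{i\ell}-I(\Theta_i;\Theta_{-i}\mid\mathbf S).$$
Now (13) gives (12). ∎

### 4.4 Combining the Layers

Let $e_\ell=\sum_je_{j\ell}$. Summing (12) over the pairs $j=i+1\pmod K$ gives $\sum_iy_{i\ell}\lesssim K\omega_\ell-e_\ell$. Average Lemma 2 over all choices of the sets $A_\ell$ and use (10):
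$$\sum_{\ell\le p}e_\ell\lesssim\sum_{\ell\le p}\Big(\frac{K-\nu_\ell}{K}(K\omega_\ell-e_\ell)-b_\ell\omega_\ell\Big).$$
Since $\nu_\ell+b_\ell=M$, this says that
$$\sum_{\ell\le p}\frac{e_\ell}{\kappa_\ell}\lesssim(K-M)\sum_{\ell\le p}\omega_\ell,\qquad p=1,\dots,L.$$
Multiply the $p$th inequality by $\kappa_p-\kappa_{p+1}\ge0$, where $\kappa_{L+1}=0$, and add. With (11) and (7), we obtain
$$n\sum_jR_j\lesssim\sum_\ell e_\ell\lesssim n(K-M)\sum_\ell\kappa_\ell w_\ell\log B.$$
Letting $n\to\infty$ and then $P\to\infty$ proves that (2) is an upper bound.

## 5 Achievability

We achieve (2) for IC-CM-EE with strong secrecy. This implies the other achievability claims.

### 5.1 Background

Consider $K=3$ and $M=1$. The scheme of [4] has three blocks of dimensions. In each block, one user jams and two send messages. A receiver sees three aligned blocks and two desired blocks, so it obtains the fraction $2/5$ of the layer.

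If the antenna is unknown, we add a fourth block in which everyone jams. A receiver now sees six blocks and obtains the fraction $2/6$. There are also six jamming signals in total. They do not align at the eavesdropper, so they fill its whole observation of the layer.

The general scheme adds one such block for each unknown antenna.

### 5.2 General Achievable Scheme via Layered Alignment

Fix $\eta\in(0,1)$ and auxiliary real numbers $\rho_1,\dots,\rho_{K+M}$. We analyze the scheme for almost every $(h,g,\rho)$. By Fubini's theorem, almost all nominal gains then admit a suitable $\rho$.

Consider layer $\ell$. Write $\nu,b,w$ for $\nu_\ell,b_\ell,w_\ell$, and put $F=2K-\nu$. There are $K+b$ blocks, with sets of jammers
$$J_a=\{a,a+1,\dots,a+M-1\}\pmod K\quad(a\le K),\qquad J_a=\{1,\dots,K\}\quad(K<a\le K+b).$$
Each user jams in $M+b$ blocks and sends messages in the other $K-M$. We will use the identities
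$$(K+b)+(K-M)=F,\qquad \sum_a|J_a|=K(M+b)=\nu(K+b)+bF. \tag{14}$$

Let $\mathcal G_a$ consist of all cross gains, all $g_{ki}$ with $k\le\nu$, and the direct gains $h_{ii}$ with $i\in J_a$. The dimensions of block $a$ are the monomials
$$T_a=\Big\{\rho_a^{\,s}\prod_{\gamma\in\mathcal G_a}\gamma^{s_\gamma}:\ 1\le s\le m^{K-|J_a|},\ 1\le s_\gamma\le m\Big\}.$$
All these sets have size $\mu=m^{K^2+K\nu}$. Define $\tilde T_a$ in the same way with $s_\gamma\le m+1$, so that $\gamma T_a\subset\tilde T_a$ for $\gamma\in\mathcal G_a$. Choose $m$ so large that $|\tilde T_a|+1\le(1+\eta)\mu$ for all $a$. Set
$$\beta_\ell=\frac{w}{(1+2\eta)F},\qquad Q=\lfloor B^{\beta_\ell/\mu}\rfloor,\qquad \theta=\frac{1+\eta}{1+2\eta}<1.$$

Transmitter $i$ sends $X_i=\sum_\ell x_i^{(\ell)}$, where
$$x_i^{(\ell)}=\frac{\sigma_\ell B^{1-z_{\ell-1}}}{Q}\sum_a\sum_{\tau\in T_a}q_{i,\tau}\,\tau,\qquad \sigma_\ell^{-1}=L\sum_a\sum_{\tau\in T_a}|\tau| . \tag{15}$$
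The symbols $q_{i,\tau}$ are uniform on $\{-Q,\dots,Q\}$ and independent, also across layers. Thus $|X_i|\le B\le\sqrt P$. The symbols of one user in one block have entropy $\beta_\ell\log B+O(1)$.

The symbols of user $i$ in block $a$ are jamming symbols if $i\in J_a$, and message symbols otherwise. Let $V_i$ collect the message symbols of user $i$ in all layers. Let $V=(V_1,\dots,V_K)$, and let $U$ collect all jamming symbols.

We need one distance bound. Take a nonzero integer combination of monomials, scaled as in (15), with coefficients $O(Q)$. Suppose that it is supported on $f\ge1$ of the sets $T_a$, $\tilde T_a$, $h_{jj}T_a$. By Lemma 1, its modulus is at least
$$cB^{1-z_{\ell-1}}Q^{-(1+\eta)f\mu}\ \ge\ cB^{\,1-z_\ell+w(1-\theta f/F)}. \tag{16}$$
For $f\le F$, this exceeds $B^{1-z_\ell}$ by a positive power of $B$. The lower layers have total amplitude $O(B^{1-z_\ell})$. Neither the constellation of layer $\ell$ nor the constant in (16) depends on $g_{\nu+1},\dots,g_M$.

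### 5.3 Performance Analysis

We use the following strong secrecy version of [4, Theorem 2]. It is proved in Appendix A.

**Lemma 4.** *For the signals above, nonnegative rates satisfying*
$$R_i<I(V_i;Y_i)-\max\Big\{I(V;Z\mid\Delta),\ \max_jI(V_{-j};Y_j\mid V_j)\Big\}$$
*are achievable in IC-CM-EE with strong secrecy.*

**Reliability.** At receiver $j$, layer $\ell$ occupies the $K+b$ sets $\tilde T_a$ and the $K-M$ sets $h_{jj}T_a$ with $j\notin J_a$. These $F$ sets are disjoint: $\rho_a$ identifies the block, and $h_{jj}$ does not occur in $\tilde T_a$ if $j\notin J_a$. The coefficients on the sets $h_{jj}T_a$ are exactly the desired symbols.

By (16), the receiver can decode and subtract the layers in order, with error probability tending to zero as $P\to\infty$. Fano's inequality gives
$$I(V_j;Y_j)\ge(K-M)\sum_\ell\beta_\ell\log B-o(\log B). \tag{17}$$

**Leakage to a receiver.** Given $V_j$, the output $Y_j$ depends on the other symbols only through the coefficient vectors on the sets $\tilde T_a$. Each vector has entropy at most $(1+\eta)\beta_\ell\log B+O(1)$. Given $V$, these vectors are independent. Each then has entropy at least $\beta_\ell\log B-O(1)$, because every block has a jammer. Since $(K+b_\ell)\beta_\ell\le w_\ell$,
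$$I(V_{-j};Y_j\mid V_j)\le\eta\log B+O(1). \tag{18}$$

**Leakage to the eavesdropper.** The main step is to show that all the jamming entropy reaches the eavesdropper.

**Lemma 5.** *For almost every $(h,g,\rho)$, we have $H(U\mid V,Z,\Delta)=o(\log B)$.*

*Proof.* By Fano's inequality, it suffices to decode $U$ from $(V,Z,\Delta)$ with vanishing error probability. Subtract the message signals and decode the layers in order, subtracting each in turn.

In layer $\ell$, put $\zeta=B^{1-z_\ell}\log B$. The decoder seeks a jamming vector $u\in\mathbb R^K$ of this layer such that $G_k\cdot u$ is within $\zeta/2$ of the residual output at every antenna $k$. By (16), $u$ determines its symbols. If the upper layers were decoded correctly, the true vector passes this test with probability tending to one. A second vector can then pass only if the difference $E\ne0$ satisfies
$$|G_k\cdot E|\le\zeta,\qquad k=1,\dots,M. \tag{19}$$

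*Step 1: the known antennas.* For $k\le\nu$, we have $\alpha_k\ge z_\ell$, so (19) implies $|g_k\cdot E|\le c\zeta$. The signal $g_k\cdot E$ is supported on the $K+b\le F$ disjoint sets $\tilde T_a$. By (16), all its coefficients vanish when $B$ is large. Writing $E^{(a)}$ for the part of $E$ in block $a$, we get
$$g_k\cdot E^{(a)}=0\qquad\text{for all }a\text{ and all }k\le\nu. \tag{20}$$
Let $\mathcal E$ be the set of nonzero differences satisfying (20).

Call user $i$ *free* in block $a$ if $i\in J_a$ and $i$ is not among the $\nu$ largest elements of $J_a$. The square submatrices of $(g_{ki})$ are almost surely nonsingular, so (20) determines $E^{(a)}$ from its free coordinates. Let $f_i\le F$ be the number of blocks in which $i$ is free. By (14), $\sum_if_i=bF$. If $b=0$, then $\mathcal E$ is empty and the layer is decoded. Assume now that $b\ge1$.

*Step 2: counting small differences.* We claim that
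$$|\{E\in\mathcal E:\|E\|\le\lambda B^{1-z_\ell}\}|\le c\lambda^{\theta b}\qquad\text{for }1\le\lambda\le4B^w. \tag{21}$$
Choose $E_1,\dots,E_K$ in order. The earlier coordinates determine their own block parts, and hence all non-free block parts of $E_i$. Two candidates for $E_i$ therefore differ only on $f_i$ blocks. With $\phi=\theta f_i/F$, (16) bounds the number of candidates by
$$1+c\lambda B^{-w(1-\phi)}=1+c\lambda^\phi(\lambda/B^w)^{1-\phi}\le c\lambda^\phi .$$
The product over $i$ gives (21).

*Step 3: the unknown antennas.* By (16), every $E\in\mathcal E$ has $\|E\|\ge\lambda_0B^{1-z_\ell}$, where $\lambda_0=cB^{(1-\theta)w}$. Fix a bounded cube in $\mathbb R^{bK}$. Let $\mathcal B_B$ be the set of $(G_k)_{k>\nu}$ in this cube that satisfy the inequalities (19) with $k>\nu$ for some $E\in\mathcal E$.

A difference of norm comparable to $\lambda B^{1-z_\ell}$ confines each of these $b$ rows to a slab of width at most $c(\log B)/\lambda$. Summing over dyadic $\lambda$ and using (21),
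$$\operatorname{vol}(\mathcal B_B)\le c\sum_{\text{dyadic }\lambda\ge\lambda_0}\lambda^{\theta b}\Big(\frac{\log B}{\lambda}\Big)^b\le cB^{-\delta} \tag{22}$$
for some $\delta>0$.

*Step 4: fixed nominal gains.* Fix $(h,\rho,g_1,\dots,g_\nu)$, which determine $\mathcal B_B$, and write $g^*=(g_k)_{k>\nu}$. Let $\varphi_B$ be the uniform density on
$$\prod_{k>\nu}[-cB^{-\alpha_k},cB^{-\alpha_k}]^K,$$
with $c$ sufficiently large. For all $P$ giving the same $B$, the density of $(P^{-\alpha_k/2}\Delta_k)_{k>\nu}$ is at most a fixed multiple of $\varphi_B$.

Let $g^*$ range over a bounded set, and choose the cube in Step 3 to contain all resulting $(G_k)_{k>\nu}$. For large $B$, the probability that some nonzero difference satisfies (19) is at most a constant times
$$\psi_B(g^*)=\int\mathbf 1_{\mathcal B_B}(g^*+x)\,\varphi_B(x)\,dx .$$
By (22), $\int\psi_B(g^*)\,dg^*\le cB^{-\delta}$, which is summable over $B=2,4,8,\dots$. Hence $\psi_B(g^*)\to0$ for almost every $g^*$. Fubini's theorem and a union bound over the layers finish the proof. ∎

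Now reveal to the eavesdropper the aligned sums $g_k\cdot x^{(\ell)}$ for all $\ell$ and $k\le\nu_\ell$. Each is supported on $K+b_\ell$ sets $\tilde T_a$. After these sums are subtracted, antenna $k$ contains only noise and a signal of amplitude $O(B^{(1-\alpha_k)^+})$. Since $\sum_k(1-\alpha_k)^+=\sum_\ell b_\ell w_\ell$,
$$I(V,U;Z\mid\Delta)\le\sum_\ell\big[(1+\eta)\nu_\ell(K+b_\ell)\beta_\ell+b_\ell w_\ell\big]\log B+O(1).$$
On the other hand, (14) gives
$$H(U)=\sum_\ell\Big[\nu_\ell(K+b_\ell)\beta_\ell+\frac{b_\ell w_\ell}{1+2\eta}\Big]\log B+O(1).$$
Using Lemma 5 and $(K+b_\ell)\beta_\ell\le w_\ell$, we conclude that
$$I(V;Z\mid\Delta)=I(V,U;Z\mid\Delta)-H(U)+H(U\mid V,Z,\Delta)\le2M\eta\log B+o(\log B). \tag{23}$$

Insert (17), (18) and (23) into Lemma 4. Each user achieves at least
$$\frac{K-M}{1+2\eta}\sum_\ell\frac{w_\ell}{2K-\nu_\ell}-2M\eta$$
secure d.o.f. Let $\eta\to0$ along a sequence, which excludes only countably many null sets. The sum over the users tends to (2). This completes the proof of Theorem 1.

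## 6 Conclusion

For almost all nominal gains, we determined the sum secure d.o.f. of IC-EE and IC-CM-EE against $M<K$ antennas, each known to its own precision. A signal level at which $\nu$ antennas are known contributes at rate $K(K-M)/(2K-\nu)$, and coding across levels does not increase the sum. The converse uses the fact that the channel error is renewed over time. It does not cover an error that stays fixed throughout the codeword, and we have not determined the whole secure d.o.f. region.

## Appendix A: Proof of Lemma 4

Choose $R'_i$ larger than the maximum in the lemma, with $R_i+R'_i<I(V_i;Y_i)$. For each message, user $i$ draws a bin of $2^{nR'_i}$ i.i.d. uniform codewords $\mathbf V_i$. It transmits a uniformly chosen word of the bin and adds fresh i.i.d. jamming. Averaged over the codebooks, the interference is memoryless, so the expected decoding error tends to zero.

Let $O$ be either $(Z,\Delta)$ or $Y_j$ with $j\ne i$. Let $O^{(i)}$ be obtained from $O$ by subtracting the message signals of all users other than $i$. Then $V_i\to O^{(i)}$ is a memoryless channel that does not involve the other codebooks. By the chain rule,
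$$I(V_i;O^{(i)})=I(V_i;O\mid V_{-i})<R'_i .$$

We apply the standard channel resolvability argument; see [13]. Let $\imath_n$ be the sum of $n$ i.i.d. copies of the information density of this channel. The leakage is at most the average divergence between the output law of a bin and the i.i.d. output law. Jensen's inequality, applied to the unsent words of the bin, gives
$$\mathbb E\,I(W_i;\mathbf O^{(i)})\le\mathbb E\log\big(1+2^{\imath_n-nR'_i}\big).$$
Since $V_i$ is uniform on a finite set, the information density is bounded above. For small $\epsilon>0$, the Chernoff bound shows that $\Pr[\imath_n>n(R'_i-\epsilon)]$ decays exponentially. On this event the logarithm is $O(n)$, and otherwise it is $O(2^{-n\epsilon})$. The right side therefore tends to zero.

A sum of finitely many expected errors and leakages thus tends to zero, so some sequence of codebooks makes all of them vanish. Finally, the chain rule and the independence of the users give
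$$I(W;\mathbf Z,\boldsymbol\Delta)\le\sum_iI(W_i;\mathbf Z,\boldsymbol\Delta,\mathbf V_{-i},W_{-i})=\sum_iI(W_i;\mathbf O^{(i)})\to0,$$
where $O=(Z,\Delta)$. The same argument with $O=Y_j$, summed over $i\ne j$, shows that $I(W_{-j};\mathbf Y_j)\to0$. ∎
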